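\documentclass[journal]{IEEEtran}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathrm T}
\newcommand{\A}{\mathbf A}
\newcommand{\col}{\mathbf a}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\iden}{\mathbf I}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{One Matrix for Every Sparse Signal: The Sharp Number of Subgaussian
Measurements at Sublinear Sparsity and Fixed SNR}
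\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study support recovery in unit Gaussian noise when a single $m\times n$
matrix must work for every $k$-sparse signal. The nonzero entries are unknown
and have magnitude at least $\sqrt{P/k}$, where $P$ is fixed, $k\to\infty$ and
$k=o(n)$. The multiple access bound limits the rate $R=k\log(n/k)/m$ to
$\frac12\log(1+P)$. For every centered, unit variance i.i.d.\ subgaussian
ensemble, we prove that recovering almost all of the support has a sharp
threshold at the smaller rate $\log s-(s-1)/(2s)$, where $s>1$ solves
$s(s-1)=P$. We also find the sharp threshold for exact recovery when
$k=n^{\theta+o(1)}$ with $\theta<1$. We then show that no matrix with
normalized columns attains the multiple access bound. For almost exact
recovery, subgaussian matrices are optimal among all such matrices to second
order as $P\to0$, and up to $O(P^{-1/2})$ nats as $P\to\infty$. At high rate,
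serving every signal therefore costs a factor $e$ in signal to noise ratio.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A measurement matrix is usually built once and then applied to whatever signal
arrives. We ask how many rows it needs if no sparse signal may be left out.
The observation is
\begin{equation}
\y=\A\x+\z,\qquad \z\sim\cN(0,\iden_m),
\end{equation}
where $\A\in\Real^{m\times n}$ has columns $\col_1,\dots,\col_n$. The signal
belongs to the set $\mathcal X$ of vectors with exactly $k$ nonzero entries,
each of magnitude at least $\alpha$. Its support is $\cI$. The decoder knows
$\A$, $k$ and $\alpha$, but neither the signs nor the sizes of the entries.

We work throughout in the following sublinear regime, with natural logarithms
and $n\to\infty$.
\begin{itemize}
\item \textbf{Sparsity}: $k\to\infty$ and $\Lambda=\log(n/k)\to\infty$.
\item \textbf{Signal to noise ratio (SNR)}: $P=k\alpha^2>0$ is fixed.
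\item \textbf{Rate}: $k\Lambda/m\to R\in(0,\infty)$.
\end{itemize}
In particular $k=o(m)$ and $\binom nk=e^{m(R+o(1))}$.

A decoder $\mathcal D$ returns a set of $k$ indices. For $0\le\beta<1$, the
maximal error probability of $\A$ is
\[
p_\beta(\A)=\inf_{\mathcal D}\ \sup_{\x\in\mathcal X}
\Pr\big(|\cI\setminus\mathcal D(\y)|>\beta k\big).
\]
The probability is over the noise alone, so the worst signal may depend on
$\A$. We use worst case forms of two criteria from \cite{AT,TBH}.
\begin{itemize}
\item \textbf{Error metric 1} (exact recovery): $p_0(\A)\to0$.
\item \textbf{Error metric 2} (almost exact recovery): $p_\beta(\A)\to0$ for
every fixed $\beta>0$.
\end{itemize}

\begin{defn}
A \emph{subgaussian ensemble} has i.i.d.\ entries distributed as a fixed
random variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E e^{t\xi^2}<\infty$
for some $t>0$.
\end{defn}
Standard Gaussian entries and Bernoulli $\pm1$ entries both qualify.

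Tune, Bhaskaran and Hanly \cite{TBH} studied these ensembles with the error
averaged over the matrix. They also related support recovery to a compound
multiple access channel (MAC), whose sum capacity gives the bound
$R\le\frac12\log(1+P)$. For Gaussian matrices, equal amplitudes and $P$ above
a constant, this bound is attained on average \cite{RXZ}. For a single user,
one passes from average to maximal error by discarding bad codewords. We cannot
discard signals, and the answer changes. The MAC bound is replaced by
\begin{equation}
\label{eq:C}
C(P)=\log s-\frac{s-1}{2s},\qquad s=s(P)=\frac{1+\sqrt{1+4P}}2 .
\end{equation}
Here $s^2=s+P$, $C(0)=0$ and $C'(P)=1/(2s^2)$. Thus $C$ is increasing and
concave, and $C(P)<\frac12\log(1+P)$.

In Section~\ref{sec:achievability} we show that every subgaussian ensemble
meets error metric 2 at all rates below $C(P)$. If
$\log k/\log n\to\theta\in[0,1)$, it meets error metric 1 at all rates below
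\begin{equation}
C_\theta(P)=\min\Big\{C(P),\ \frac P2\cdot
\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big\}.
\end{equation}

In Section~\ref{sec:converse} we prove that both thresholds are sharp for
these ensembles. To first order, exact recovery of every support thus takes
\[
m=\max\Big\{\frac{k\log(n/k)}{C(P)},\
\frac{2k\big(\sqrt{\log n}+\sqrt{\log k}\big)^2}{P}\Big\}
\]
subgaussian measurements. We also prove a converse for all matrices with
$\|\col_j\|^2\le m$. It lies strictly below the MAC bound at every SNR, and it
matches $C(P)$ asymptotically at low and at high SNR. Consequently the best
matrix needs an SNR asymptotic to $e^{2R+1}$ as $R\to\infty$, while the MAC
bound asks only for $e^{2R}-1$. At a fixed SNR, a small gap remains between
this general converse and $C(P)$.

\section{Achievability}
\label{sec:achievability}

\begin{thm}
\label{thm:ach}
Let $\A$ come from a subgaussian ensemble, in the regime of
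Section~\ref{sec:intro}.
\begin{enumerate}
\item If $R<C(P)$, then $p_\beta(\A)\to0$ in probability for every $\beta>0$.
\item If $\log k/\log n\to\theta<1$ and $R<C_\theta(P)$, then $p_0(\A)\to0$ in
probability.
\end{enumerate}
\end{thm}

For an index set $\cJ$, let $\Pi_\cJ$ be the orthogonal projection onto the
span of $\A_\cJ$. Let $\hat\x^\cJ$ be the least squares estimate supported on
$\cJ$, and let $\br_\cJ=\y-\A\hat\x^\cJ=\Pi_\cJ^\perp\y$ be its residual. Put
$\epsilon=\Lambda^{-1/4}$. Let $\mathcal Z$ be the set of vectors within
distance $\epsilon\sqrt m$ of some $\bu\in\Real^m$ with $\|\bu\|^2\le m$ and
$\sum_iu_i^4\le4m$.

\begin{defn}[Joint typicality]
A $k$-set $\cJ$ is \emph{typical} with $\y$ if $\br_\cJ\in\mathcal Z$ and at
most $\epsilon k$ indices $j\in\cJ$ have
$|\hat x^\cJ_j|<(1-\epsilon)\alpha$.
\end{defn}

For error metric 2, the decoder returns a typical set with the smallest
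residual, or an arbitrary set if none is typical. The typicality test of
\cite{AT,TBH} uses only the length of the residual. Here the test on the
fitted coefficients is what produces $C(P)$.

A union bound over signals would cost a factor $e^{mR}$, which is too much
near the threshold. Instead we attach to each support $\cI$ a set
$U\supseteq\cI$ of $O(k)$ columns, used only in the analysis. An error then
requires one of three events:
\begin{itemize}
\item $\cI$ is not typical;
\item some typical set has many indices outside $U$;
\item some set lying almost inside $U$, but far from $\cI$, fits $\y$ at least
as well as $\cI$ does.
\end{itemize}

\subsection{Proof of Achievability for Error Metric 2}
We use Lindeberg's replacement inequality. Let $\xi_j$ be i.i.d.\ copies of
$\xi$, let $g_j$ be i.i.d.\ standard Gaussian, and let $h_j$ be fixed vectors
in $\Real$ or $\Real^2$. If $f$ has bounded third derivatives, then
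\begin{equation}
\label{eq:lind}
\Big|\E f\Big(\sum_jh_j\xi_j\Big)-\E f\Big(\sum_jh_jg_j\Big)\Big|
=O\Big(\sum_j\|h_j\|^3\Big).
\end{equation}
The constant depends only on $\xi$ and on the bound for the derivatives. We
also need the following spectral facts, proved in the Appendix.

\begin{lem}
\label{lem:spec}
There is $\kappa\in(0,1)$, and for each $\delta\in(0,1)$ there are
$\beta_0,T_0>0$, such that the following hold with probability tending to one.
\begin{enumerate}
\item For all $|U|\le2k$, the eigenvalues of $\A_U^\T\A_U/m$ lie in
$[\kappa,1/\kappa]$.
\item For all $|U|\le\beta_0k$, they lie in $[1-\delta,1+\delta]$.
\item For all $|U|\le2k$, at most $T_0$ of them lie outside
$[1-\delta,1+\delta]$.
\end{enumerate}
\end{lem}

Fix $\beta>0$ and put $\eta=\min\{1/2,\kappa\beta P/(64R)\}$. Let $N$ be
disjoint from $U$, with $\eta k\le|N|\le k$. We call $N$ a \emph{decoy} for
$(\z,U)$ if there is a $2k$-sparse vector $\bv$, supported in $U\cup N$ and
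with $\|\bv\|\le4/\sqrt\kappa$, such that
\begin{itemize}
\item $\br=\z-\A\bv$ lies in $\mathcal Z$ and $\A_N^\T\br=0$;
\item at most $\epsilon k$ indices $j\in N$ have $|v_j|<(1-\epsilon)\alpha$;
\item every submatrix of $\A_{U\cup N}$ with at most $2k$ columns has operator
norm at most $\sqrt{m/\kappa}$.
\end{itemize}
This event depends only on $\z$ and $\A_{U\cup N}$. It does not involve the
amplitudes of $\x$.

\begin{lem}
\label{lem:decoy}
Let $T$ be a constant. Uniformly over $|U|\le Tk$, over $N$, and over the
values of $\z$ and $\A_U$,
\[
\Pr(N\text{ is a decoy}\mid\z,\A_U)\le e^{-m(C(P)|N|/k-o(1))}.
\]
\end{lem}
\begin{IEEEproof}
Round each entry of $\bv$ to the nearest multiple of $\epsilon/\sqrt k$,
obtaining $\tilde\bv$. This changes $\A\bv$ by $o(\sqrt m)$. The number of
possible $\tilde\bv$ is at most $2^{(T+1)k}(O(1/\epsilon))^{2k}=e^{o(m)}$, so
we may fix one of them.

Form $\bh$ from $\tilde\bv$ by keeping only the entries in $N$ of magnitude at
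most $k^{-1/4}$. Only $O(\sqrt k)$ entries in $N$ are larger. Hence
$\gamma=\|\bh\|^2$ is bounded and $\gamma\ge P|N|/k-o(1)$. Condition on all
columns outside the support of $\bh$. Then $\bw=\z-\A(\tilde\bv-\bh)$ is
fixed, and $\bb=\A\bh$ has i.i.d.\ entries.

On the decoy event, $\|\bb\|$ and $\|\bw\|$ are $O(\sqrt m)$, and
$\langle\bw-\bb,\bb\rangle=o(m)$. Also $\bw-\bb$ is within $o(\sqrt m)$ of a
vector $\bu$ as in the definition of $\mathcal Z$. Fix a large $L$ and let
$G=\{i:|w_i|\le L\}$. Then $|G^c|=O(m/L^2)$, and Cauchy--Schwarz gives
$\sum_{i\notin G}u_i^2=O(m/L)$. Therefore
\begin{equation}
\label{eq:onG}
\begin{split}
\sum_{i\in G}(w_i-b_i)^2&\le m+o(m),\\
\sum_{i\in G}(w_i-b_i)b_i&\ge-O(m/\sqrt L)-o(m).
\end{split}
\end{equation}

Let $\lambda=1/s(\gamma)$ and
\[
f_w(b)=\exp\Big(-\frac{1-\lambda}2(w-b)^2+\lambda(w-b)b\Big).
\]
The exponent equals $-\frac{1-\lambda}2w^2+wb-\frac{1+\lambda}2b^2$. The
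equation defining $s(\gamma)$ gives $1+(1+\lambda)\gamma=\lambda^{-2}$ and
$\gamma\lambda^2=1-\lambda$. So for $b\sim\cN(0,\gamma)$,
\[
\E f_w(b)=\lambda\exp\Big(\frac{w^2}2\big(\gamma\lambda^2-1+\lambda\big)\Big)
=\lambda
\]
for every $w$. By \eqref{eq:lind}, $\E f_{w_i}(b_i)=\lambda+o(1)$ uniformly in
$i\in G$. Markov's inequality for $\prod_{i\in G}f_{w_i}(b_i)$ bounds the
probability of \eqref{eq:onG} by
\[
\exp\Big(m\Big[\log\lambda+\frac{1-\lambda}2+O(L^{-1/2})+o(1)\Big]\Big).
\]
The first two terms sum to $-C(\gamma)$, and $L$ is arbitrary. Concavity gives
$C(\gamma)\ge C(P)|N|/k-o(1)$.
\end{IEEEproof}

The next lemma turns any positive exponent into a statement about all
supports.

\begin{lem}
\label{lem:U}
Let $R<C(P)$ and $\varrho=e^{-m\eta(C(P)-R)/3}$. There is a constant $T$ such
that, with probability tending to one, $\A$ has the following property. Every
$k$-set $\cI$ lies in a set $U$ with $|U|\le Tk$ and
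\[
\Pr\big((\z,U)\text{ has a decoy}\mid\A\big)\le\varrho .
\]
\end{lem}
\begin{IEEEproof}
Choose an integer $T$ with $\varrho^T\le e^{-2Rm}$. For $j\le k$ we have
$\binom nj\le e^{j\Lambda+k}$. So for large $n$, the bounds of
Lemma~\ref{lem:decoy} sum over all $N$ to at most $\varrho^2$.

Fix $\cI$ and take independent noise vectors $\z_1,\dots,\z_T$. Call
$(N_1,\dots,N_T)$ a \emph{chain} if each $N_t$ is a decoy for
$(\z_t,\cI\cup N_1\cup\dots\cup N_{t-1})$. The sets in a chain are disjoint.
For given sets, reveal the noise vectors and $\A_\cI$, and then
$\A_{N_1},\A_{N_2},\dots$ in turn. Lemma~\ref{lem:decoy} applies at each step.
Summing over the sets, a chain exists with probability at most $\varrho^{2T}$.

Now suppose that $\A$ admits no suitable $U$ for $\cI$. Then each fresh $\z_t$
extends a partial chain with probability greater than $\varrho$. Given such an
$\A$, a chain exists with probability at least $\varrho^T$. These matrices
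therefore have probability at most $\varrho^T\le e^{-2Rm}$. A union bound over
$\cI$ finishes the proof.
\end{IEEEproof}

Fix $\A$ satisfying Lemmas~\ref{lem:spec} and~\ref{lem:U}. Take any
$\x\in\mathcal X$, and let $U$ be the set attached to its support. We bound
the three error events, uniformly in $\x$.

First, with probability $1-o(1)$ we have $\|\Pi_\cI\z\|^2\le2k$,
$\big|\|\z\|-\sqrt m\big|\le\epsilon\sqrt m/2$ and $\sum_iz_i^4\le3.5m$. Since
$k=O(\epsilon^4m)$, it follows that $\br_\cI\in\mathcal Z$. Moreover
$\|\hat\x^\cI-\x\|^2\le2k/(\kappa m)=O(\epsilon^4)$, so only $O(\epsilon^2k)$
entries are off by more than $\epsilon\alpha$. Thus $\cI$ is typical.

Second, on the same event, let $\cJ$ be typical with
$|\cJ\setminus U|\ge\eta k$. Put $\bv=\hat\x^\cJ-\x$. Then $\z-\A\bv=\br_\cJ$,
so $\|\A\bv\|\le4\sqrt m$ and $\|\bv\|\le4/\sqrt\kappa$. Hence
$\cJ\setminus U$ is a decoy. This has probability at most $\varrho$.

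Third, at most $e^{m(\eta R+o(1))}$ sets $\cJ$ have $|\cJ\setminus U|<\eta k$.
Take one with $|\cI\setminus\cJ|>\beta k$. Then
$\Delta=\|\Pi_\cJ^\perp\A\x\|$ satisfies $\Delta^2\ge\kappa\beta Pm$, and
\[
\|\br_\cJ\|^2-\|\br_\cI\|^2\ge\Delta^2
+2\langle\Pi_\cJ^\perp\A\x,\z\rangle-\|\Pi_\cJ\z\|^2 .
\]
We use the Gaussian tail bound and
\begin{equation}
\label{eq:chi}
\Pr(\chi^2_\ell\ge t)\le2^{\ell/2}e^{-t/4}.
\end{equation}
They show that $\|\br_\cJ\|\le\|\br_\cI\|$ has probability at most
\[
e^{-\Delta^2/32}+2^{k/2}e^{-\Delta^2/8}\le e^{-m(2\eta R-o(1))}.
\]
The sum over these sets tends to zero. This proves part 1 of
Theorem~\ref{thm:ach}.

\subsection{Proof of Achievability for Error Metric 1}
Let $\tau=\sqrt{2\log n/m}$. Since $\alpha^2/\tau^2\to P(1-\theta)/(2R)$,
\begin{equation}
\label{eq:local}
R<\frac P2\cdot\frac{1-\sqrt\theta}{1+\sqrt\theta}
\iff\lim\frac\alpha\tau>1+\sqrt\theta .
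\end{equation}
Choose $\zeta\in(0,1/2)$ with $\alpha\ge(1+\sqrt\theta+4\zeta)\tau$ for large
$n$. Put $\eta_1=\kappa/16$ and $\delta=\zeta\kappa\sqrt{\eta_1}/13$. Take
$\beta_0$ and $T_0$ from Lemma~\ref{lem:spec}, an integer
$T_1>T_0/(\kappa\delta)^2$, and $\beta=\min\{\beta_0/2,1/(2T_1)\}$.

The decoder first runs the previous one and obtains a set $\cJ_1$. It calls a
$k$-set $\cJ$ a \emph{candidate} if $|\cJ\setminus\cJ_1|\le\beta k$ and
$|\hat x_j^\cJ|\ge(1+2\zeta)\tau$ for all $j\in\cJ$. It returns a candidate
with the smallest residual.

Fix $\A$ as before, and fix $\x$. For $1\le\ell\le2\beta k$, take a maximal
family of disjoint sets $N\subseteq\cI^c$ with $|N|\le\ell$ and
$\|\A_N^\T\A_\cI\|_{\rm op}>2\delta m$. Let $U_\ell$ be its union.

We claim that the family has fewer than $T_1$ members, so that
$|U_\ell|\le T_1\ell$. Otherwise $T_1$ members together with $\cI$ contain at
most $2k$ columns. By Lemma~\ref{lem:spec}, their Gram matrix divided by $m$
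is $\iden+\mathbf E+\mathbf F$, where $\|\mathbf E\|_{\rm op}\le\delta$ and
$\|\mathbf F\|_F^2\le T_0/\kappa^2$. Each member gives a separate block of
$\mathbf F$ with norm greater than $\delta$. So $T_1\delta^2\le T_0/\kappa^2$,
a contradiction.

The following events have probability $1-o(1)$, uniformly in $\x$.
\begin{enumerate}
\item[(a)] $|\langle\col_j,\br_\cI\rangle|\le(1+\zeta)\tau m$ for all $j$.
\item[(b)] $\cI$ is a candidate.
\item[(c)] $\|\Pi_{\cI\cup N}\br_\cI\|^2\le4\eta_1\ell m\tau^2$ whenever
$N\subseteq\cI^c$, $|N|=\ell\le2\beta k$ and
$|N\setminus U_\ell|\le\eta_1\ell$.
\end{enumerate}
For (a), each inner product is a centered Gaussian of variance at most
$(1+\delta)m$, and a union bound suffices.

For (b), $\hat\x^\cI-\x$ is Gaussian with covariance
$(\A_\cI^\T\A_\cI)^{-1}$. Its component along the at most $T_0$ exceptional
eigenvectors has mean square $O(1/m)=o(\tau^2)$. The remaining component has
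$k$ entries, each of variance at most $1/((1-\delta)m)$. Hence
$\|\hat\x^\cI-\x\|_\infty\le(\sqrt\theta+2\zeta)\tau$ with probability
$1-o(1)$. Part 1 gives $|\cI\setminus\cJ_1|\le\beta k$.

For (c), each variable is $\chi^2_\ell$, and there are at most
$2^{T_1\ell}(n+1)^{\eta_1\ell}$ sets $N$ of size $\ell$. By \eqref{eq:chi},
each fails with probability at most $2^{\ell/2}n^{-2\eta_1\ell}$. The sum over
$N$ and $\ell\ge1$ tends to zero.

Assume (a)--(c), and suppose that a candidate $\cJ\ne\cI$ has
$\|\br_\cJ\|\le\|\br_\cI\|$. Put $N=\cJ\setminus\cI$, $\ell=|N|\le2\beta k$
and $\bv=\hat\x^\cJ-\hat\x^\cI$. Then $\br_\cJ=\br_\cI-\A\bv$, so
\begin{equation}
\label{eq:basic}
\kappa m\|\bv\|^2\le\|\A\bv\|^2\le2\langle\A\bv,\br_\cI\rangle .
\end{equation}
Let $N'=N\setminus U_\ell$. If $|N'|\le\eta_1\ell$, then (c) and
\eqref{eq:basic} give $\|\A\bv\|^2\le16\eta_1\ell m\tau^2$, and thus
$\|\bv\|^2\le\ell\tau^2$. This is impossible, since $|v_j|>\tau$ on $N$.

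So $|N'|>\eta_1\ell$. From $\A_\cI^\T\br_\cI=0$, (a) and \eqref{eq:basic} we
get $\|\bv\|\le4\tau\sqrt\ell/\kappa$. Maximality of the family gives
$\|\A_{N'}^\T\A_\cI\|_{\rm op}\le2\delta m$. Together with part 2 of
Lemma~\ref{lem:spec}, this shows that $\A_{N'}^\T\A\bv/m$ is within
$3\delta\|\bv\|$ of $\bv_{N'}$. The normal equations for $\cJ$ give
$\A_{N'}^\T\A\bv=\A_{N'}^\T\br_\cI$. Using (a) again,
\[
\|\bv_{N'}\|\le\Big(1+\zeta+\frac{12\delta}{\kappa\sqrt{\eta_1}}\Big)
\tau\sqrt{|N'|}<(1+2\zeta)\tau\sqrt{|N'|}.
\]
This contradicts the definition of a candidate. The decoder therefore returns
$\cI$, and Theorem~\ref{thm:ach} is proved.

\section{Converse on the Number of Measurements}
\label{sec:converse}
We give one converse for ensembles and one for arbitrary matrices. Both are
stated in the regime of Section~\ref{sec:intro}.

\begin{thm}
\label{thm:ens}
Let $\A$ come from a subgaussian ensemble.
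\begin{enumerate}
\item If $(1-\beta)R>C(P)$, then $p_\beta(\A)\to1$ in probability.
\item If $\log k/\log n\to\theta<1$ and $R>C_\theta(P)$, then $p_0(\A)\to1$ in
probability.
\end{enumerate}
\end{thm}

Write $\psi(\lambda)=\frac12(\lambda-1-\log\lambda)$ and
$D(\lambda)=\frac12\log(1+\lambda P)$. Define
\begin{align*}
\bar C_1(P)&=\frac12\min_{\mu>0}\Big\{\mu P+\log\frac{(1+\mu)^2}{4\mu}\Big\},\\
\bar C_2(P)&=\min_{0<\lambda\le1}
\big\{D(\lambda)+\max\{D(\lambda),\psi(\lambda)\}\big\},
\end{align*}
and let $\bar C=\min\{\bar C_1,\bar C_2\}$.

\begin{thm}
\label{thm:all}
If $R>\bar C(P)$, there is $\beta>0$ such that $p_\beta(\A)\to1$ for every
sequence of matrices with
\begin{equation}
\label{eq:norm}
\|\col_j\|^2\le m\quad\text{for all }j.
\end{equation}
\end{thm}

Fix the sequence $k=k(n)$. Let $C^*(P)$ be the supremum of the rates at which
some matrices obeying \eqref{eq:norm} meet error metric 2. Let $P^*(R)$ be the
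infimum of the values of $P$ for which this is possible at rate $R$.

\begin{cor}
\label{cor:main}
For every $P>0$,
\[
C(P)\le C^*(P)\le\bar C(P)<\tfrac12\log(1+P).
\]
Moreover,
\begin{align*}
C^*(P)&=P/2-P^2/2+O(P^3)&&(P\to0),\\
C^*(P)&=\tfrac12\log(P/e)+O(P^{-1/2})&&(P\to\infty),\\
P^*(R)&=e^{2R+1}\big(1+O(e^{-R})\big)&&(R\to\infty).
\end{align*}
If $\log k/\log n\to\theta<1$, the last two formulas also hold for error
metric 1.
\end{cor}
\begin{IEEEproof}
Bernoulli matrices obey \eqref{eq:norm}, so Theorems~\ref{thm:ach}
and~\ref{thm:all} give $C\le C^*\le\bar C$. With $\mu=1/(1+P)$ and
$t=P/(1+P)$,
\[
2\bar C_1\le\log(1+P)+t+2\log(1-t/2)<\log(1+P).
\]
By \eqref{eq:C}, $C$ has both stated expansions. The matching upper bounds
come from $\mu=1-2P$ in $\bar C_1$ and from $\lambda=1/(e\sqrt P)$ in
$\bar C_2$. In the latter case $2D=\frac12\log P-1+O(P^{-1/2})$ and
$2\psi=\frac12\log P+\lambda$. Inverting gives the formula for $P^*$. Finally,
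$C_\theta(P)=C(P)$ for all large $P$.
\end{IEEEproof}

Table~\ref{tab:rates} lists some values. Numerically, $\bar C-C$ stays below
$0.04$ nats.

\begin{table}[t]
\centering
\caption{Rates in nats per measurement}
\label{tab:rates}
\begin{tabular}{c|ccc}
$P$ & $C(P)$ & $\bar C(P)$ & $\frac12\log(1+P)$\\ \hline
$0.1$ & 0.0457 & 0.0458 & 0.0477\\
$1$ & 0.2902 & 0.3012 & 0.3466\\
$10$ & 0.9438 & 0.9713 & 1.1989\\
$100$ & 1.9001 & 1.9114 & 2.3076\\
$10^4$ & 4.1151 & 4.1164 & 4.6052
\end{tabular}
\end{table}

The reason for the loss is that sums of columns are packed more densely near
the origin than at their typical distance from it. A random signal rarely
lands there, but a decoder for every signal must resolve this region too. Let
$\mathcal X_0\subset\mathcal X$ consist of the signals whose nonzero entries
are $\pm\alpha$. We measure the crowding by
\[
\Phi(\lambda)=\sup_{\bc\in\Real^m}\sum_{\x\in\mathcal X_0}
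e^{-\lambda\|\A\x-\bc\|^2/2}.
\]

\begin{lem}
\label{lem:pack}
Fix $p>0$, $\beta\in[0,1)$ and $\lambda\in(0,1]$. Uniformly over all matrices
with $p_\beta(\A)<1-p$,
\[
\log\Phi(\lambda)\le m\big(\psi(\lambda)+\beta R+o(1)\big).
\]
\end{lem}
\begin{IEEEproof}
Take a decoder that succeeds with probability at least $p$ on every signal.
Let $\mathcal Y_\x$ be the set of observations on which it succeeds for $\x$.
Each $\y$ lies in at most
$4^k\sum_{j\le\beta k}\binom nj\le e^{m(\beta R+o(1))}$ of the sets
$\mathcal Y_\x$ with $\x\in\mathcal X_0$.

Let $Q=\cN(\bc,\iden/\lambda)$ and $d=\|\A\x-\bc\|$. At $\y=\A\x+\z$, the log
density of $Q$ relative to $\cN(\A\x,\iden)$ is
\[
\frac m2\log\lambda-\frac{\lambda d^2}2-\lambda\langle\A\x-\bc,\z\rangle
+\frac{1-\lambda}2\|\z\|^2 .
\]
Its mean is $-m\psi(\lambda)-\lambda d^2/2$ and its variance is at most
$m+d^2$. If $d^2\le m^{3/2}$, Chebyshev's inequality gives
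\[
Q(\mathcal Y_\x)\ge\tfrac p2\,e^{-m\psi(\lambda)-\lambda d^2/2-o(m)}.
\]
Now sum over these $\x$. The signals with $d^2>m^{3/2}$ contribute only $o(1)$
to $\Phi(\lambda)$.
\end{IEEEproof}

Each of the next three subsections gives a lower bound on $\Phi$.

\subsection{Subgaussian Ensembles}
We prove Theorem~\ref{thm:ens}. Let $R>C(P)$ and $s=s(P)$. Let $Z$ be the
average of $e^{-\|\A\x\|^2/(2s)}$ over the $\binom nk$ signals whose nonzero
entries all equal $\alpha$. The rows are independent and $1+P/s=s$, so
\eqref{eq:lind} gives $\E Z=s^{-m/2}e^{o(m)}$.

Put $\rho=1-1/s$. For two supports that share $qk$ indices, \eqref{eq:lind}
shows that the product of the two terms has mean
$s^{-m}(1-\rho^2q^2)^{-m/2}e^{o(m)}$, uniformly in $q$. The fraction of pairs
with this overlap is at most $2^ke^{-qk\Lambda}$. Since
$C(P)=-\log(1-\rho)-\rho/2\ge-\frac12\log(1-\rho^2)$, convexity gives
\[
-\tfrac12\log(1-\rho^2q^2)\le qC(P)\le qR .
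\]
Thus $\E Z^2\le e^{o(m)}(\E Z)^2$. By the Paley--Zygmund inequality,
\begin{equation}
\label{eq:pz}
\Pr(Z\ge\E Z/2)\ge e^{-o(m)}.
\end{equation}

Let $Z_i$ be defined like $Z$ with row $i$ deleted. By Jensen's inequality,
$\log Z_i-\log Z$ lies between $0$ and a weighted average of
$(\A\x)_i^2/(2s)$, with weights that do not depend on row $i$. Given the other
rows, it therefore has bounded subexponential norm. So do the increments of
the row exposure martingale of $\log Z$, given the past. Bernstein's
inequality for martingales shows that $\Pr(|\log Z-\E\log Z|>tm)$ is
exponentially small in $m$ for each $t>0$.

Comparing this with \eqref{eq:pz}, we get
$\log Z\ge-\frac m2\log s-o(m)$ with probability tending to one. Hence
\[
\log\Phi(1/s)\ge m\big(R-\tfrac12\log s-o(1)\big).
\]
Since $\frac12\log s+\psi(1/s)=C(P)$, Lemma~\ref{lem:pack} proves part 1.

For part 2, by part 1 and the computation behind \eqref{eq:local}, we may
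assume $\lim\alpha/\tau<1+\sqrt\theta$. Let $\cI$ be uniform and let all
nonzero entries equal $\alpha$. Maximum likelihood decoding then minimizes the
average error. By part 2 of Lemma~\ref{lem:spec}, we may assume that every
pair of columns has Gram matrix $m(\iden+o(1))$. The Sudakov--Fernique
inequality and Gaussian concentration give, with probability $1-o(1)$, indices
$j\notin\cI$ and $i\in\cI$ with
\[
\langle\col_j,\z\rangle\ge(1-o(1))\tau m,\quad
\langle\col_i,\z\rangle\le-(\sqrt\theta-o(1))\tau m .
\]
Replacing $i$ by $j$ changes $\|\y-\A\x\|^2$ by at most
$2\alpha m\big(\alpha-(1+\sqrt\theta-o(1))\tau\big)<0$. So maximum likelihood
fails, which proves part 2.

\subsection{Arbitrary Matrices: A Random Walk}
We prove Theorem~\ref{thm:all} when $R>\bar C_1$. Let $\mu$ attain the minimum
in $\bar C_1$, and note that $R>\mu P/2$. Choose $\beta>0$ with
$(1-\beta)R>\bar C_1$. Suppose that $p_\beta(\A)<1-p$ along a subsequence, for
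some $p>0$. We construct a random signal with high entropy and a short image.

Let $\bb$ be uniform on the $2n$ signed coordinate vectors
$\pm\alpha\mathbf e_j$. Let $\bg\sim\cN(0,\iden/(4\mu))$ be independent of it,
and put $\bw=\bg-\A\bb/2$. Write $\pi(\cdot|\bw)$ for the conditional law of
$\bb$. Start from $\bw_0$ distributed as $\bw$, and for $t=1,\dots,k$ draw
\[
\bb_t\sim\pi(\cdot|\bw_{t-1}),\qquad\bw_t=\bw_{t-1}+\A\bb_t .
\]
By symmetry, $\bw+\A\bb=\bg+\A\bb/2$ has the same law as $\bw$. So every pair
$(\bw_{t-1},\bb_t)$ has the law of $(\bw,\bb)$.

\emph{The walk rarely repeats an index.} Let $\varphi$ be the density of
$\bg$. Let $f(\cdot)$ and $f(\cdot|\bb)$ be the marginal and conditional
densities of $\bw$. Then
\[
2n\,\pi(\bb|\bw)=\frac{f(\bw|\bb)}{\varphi(\bw)}\cdot
\frac{\varphi(\bw)}{f(\bw)} .
\]
Given $\bb$, the logarithm of the first factor is Gaussian, with mean at most
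$J=\mu m\alpha^2/2$ and variance at most $2J$. In particular
$I(\bb;\bw)\le J$. The second factor has mean one. Since $R>\mu P/2$, we have
$J\le(1-3\zeta)\Lambda$ for some fixed $\zeta>0$ and all large $n$. So with
probability $1-o(1)$,
\[
\pi(\bb|\bw)\le\frac{e^{J+2\zeta\Lambda}}{2n}\le\frac{e^{-\zeta\Lambda}}{2k}.
\]
At each step, at most $2k$ values of $\bb_t$ reuse an earlier index. A repeat
therefore has probability at most $o(1)+e^{-\zeta\Lambda}$. The number $r$ of
repeats satisfies $\E r=o(k)$.

\emph{Lower bound on the entropy.} Let $H=H(\bb_1,\dots,\bb_k)$ and
$u=\E\|\bw_k-\bw_0\|^2/m$. Stationarity and the parallelogram law give
\[
\E\Big\|\frac{\bw_0+\bw_k}2\Big\|^2\le\frac m{4\mu}(1+\mu\alpha^2-\mu u).
\]
Given the steps, this midpoint is a translate of $\bw_0$. With $h$ denoting
differential entropy, we also have $h(\bw_0)\ge h(\bg)$. The Gaussian maximum
entropy bound now yields
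\begin{align}
H&=kH(\bb|\bw)+h(\bw_0)-h(\bw_0|\bb_1,\dots,\bb_k)\notag\\
&\ge k\log2n-\frac{m\mu P}2-\frac m2\log(1+\mu\alpha^2-\mu u).
\label{eq:Hlow}
\end{align}

\emph{Upper bound on the entropy.} Form $\x\in\mathcal X_0$ by keeping the
first step at each visited index, and placing $\alpha$ at the $r$ smallest
unvisited indices. Then $\bv=\x-\sum_t\bb_t$ is a sum of $2r$ vectors
$\pm\alpha\mathbf e_j$. Given $r$, it takes at most
$\binom{2n+2r}{2r}\le e^{2r\Lambda+4k}$ values. Hence $H(\bv)=o(m)$.

Given $\x$, there are at most $(2k)^k$ possible sequences of steps. Also
$\A\x-\A\bv=\bw_k-\bw_0$. Gibbs' inequality, applied given $\bv$ with center
$\bc=\A\bv$, bounds $H(\x|\bv)$ by $\log\Phi(\lambda)+\lambda um/2$. So
\begin{equation}
\label{eq:Hup}
H\le k\log2k+\log\Phi(\lambda)+\lambda um/2+o(m).
\end{equation}

Pass to a subsequence on which $u$ converges, and write $u\in[0,1/\mu]$ for
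the limit. Take $\lambda=1/(1+u)$, for which
$\psi(\lambda)+\lambda u/2=\frac12\log(1+u)$. Combining \eqref{eq:Hlow},
\eqref{eq:Hup} and Lemma~\ref{lem:pack},
\[
e^{2(1-\beta)R-\mu P}\le(1+u)(1-\mu u)\le\frac{(1+\mu)^2}{4\mu}.
\]
This says $(1-\beta)R\le\bar C_1$, a contradiction.

\subsection{Arbitrary Matrices: A Fourier Bound}
It remains to prove Theorem~\ref{thm:all} when $R>\bar C_2$. Choose $\lambda$
and $\beta>0$ with
\begin{equation}
\label{eq:choice}
R>2D(\lambda),\qquad(1-\beta)R>D(\lambda)+\psi(\lambda).
\end{equation}
We may assume that $k$ is even. For odd $k$, take $\bc=\alpha\col_n$ and keep
only the signals with $x_n=\alpha$. This replaces $(n,k)$ by $(n-1,k-1)$ and
changes none of the limits below.

Let $e_k$ be the elementary symmetric polynomial of degree $k$. The following
lemma is proved in the Appendix.

\begin{lem}
\label{lem:sym}
Let $k\le n$ be even, $t_1,\dots,t_n\in[-1,1]$ and $S=\sum_jt_j$. Then
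\[
e_k(t_1,\dots,t_n)\ge\frac{(S/2)^k}{k!}-2e^{5k}\Big(\frac nk\Big)^{k/2}.
\]
\end{lem}

Let $\bg\sim\cN(0,\iden)$, $t_j=\cos(\alpha\sqrt\lambda\langle\col_j,\bg\rangle)$
and $\phi(\bg)=\frac1n\sum_jt_j$. Summing
$e^{-\lambda\|\A\x\|^2/2}=\E e^{i\sqrt\lambda\langle\A\x,\bg\rangle}$ over
$\mathcal X_0$ gives
\begin{equation}
\label{eq:four}
\Phi(\lambda)\ge2^k\,\E e_k(t_1,\dots,t_n)
\ge\frac{n^k}{k!}\E\phi^k-e^{m(R/2+o(1))}.
\end{equation}

Put $\omega=1/(1+\lambda P)$, and let $L$ be the density of
$\cN(0,\omega\iden)$ relative to $\cN(0,\iden)$. By \eqref{eq:norm},
$\E[\phi L]\ge e^{-\omega\lambda\alpha^2m/2}$. A Gaussian integral gives
\begin{align*}
\big(\E L^{k/(k-1)}\big)^{k-1}
&=\Big[\omega\Big(1+\frac{1-\omega}{k-1}\Big)^{k-1}\Big]^{-m/2}\\
&=e^{m(\psi(\omega)+o(1))}.
\end{align*}
Since $k$ is even, H\"older's inequality yields
\[
\E\phi^k\ge e^{-m(\omega\lambda P/2+\psi(\omega)+o(1))}
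=e^{-m(D(\lambda)+o(1))}.
\]
As $R>2D(\lambda)$, the first term in \eqref{eq:four} dominates. Thus
$\log\Phi(\lambda)\ge m(R-D(\lambda)-o(1))$. By \eqref{eq:choice} and
Lemma~\ref{lem:pack}, $p_\beta(\A)\to1$. This completes the proof of
Theorem~\ref{thm:all}.

\section{Related Work}
Wainwright \cite{W} and Ak\c{c}akaya and Tarokh \cite{AT} obtained scaling
laws for Gaussian matrices. Tune, Bhaskaran and Hanly \cite{TBH} considered
subgaussian matrices and gave the compound MAC converse. Sharp constants were
later found by Jin, Kim and Rao \cite{JKR} for fixed $k$, and by Scarlett and
Cevher \cite{SC} and Reeves, Xu and Zadik \cite{RXZ} in regimes with growing
$k$. These constants concern errors averaged over the support or the matrix.
The proof of Theorem~\ref{thm:ens} uses only signals with equal nonzero
entries, which are the signals of \cite{RXZ}. So the loss comes from the order
of the quantifiers, and not from the unknown amplitudes.

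The closest formulation is that of Aeron, Saligrama and Zhao \cite{ASZ}. They
define sensing capacities with the supremum over signals inside and outside
the average over the matrix, and they bound the worst case version up to
constant factors. In our regime, Theorems~\ref{thm:ach} and~\ref{thm:ens}
determine that version exactly. Verzelen \cite{Verzelen} shows that the
required signal strength grows exponentially with $k\log(n/k)/m$, with
unspecified constants in the exponent. For the best fixed matrix,
Corollary~\ref{cor:main} gives both the exponent and the prefactor, in the
limit $n\to\infty$ followed by $R\to\infty$. Sharp thresholds for restricted
isometry at fixed $k$, a different uniform property, appear in \cite{DJPY}.

The term $(\sqrt{\log n}+\sqrt{\log k})^2$ is the known boundary for exact
recovery in the Gaussian sequence model; see \cite{GS}. Dueck \cite{Dueck}
showed by a discrete example that a MAC can have a smaller capacity region
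under maximal error. The function \eqref{eq:C} also occurs as the spectral
efficiency of randomly spread CDMA at unit load \cite{VS}, although we use no
connection between the two problems.

Several tools are borrowed. Lemma~\ref{lem:U} adapts the counting of disjoint
events in \cite{ET}. Lemma~\ref{lem:pack} is a change of measure converse of
the kind treated in \cite{PPV}. A walk with two steps is a form of the Elias
argument for codes. Counting paths through a stationary walk follows
\cite{AHL}, and walks that preserve a Gaussian law are used for vector
balancing in \cite{LSS}. The Fourier bound uses positive definiteness, as do
linear programming bounds for packings \cite{CE}.

\section{Conclusion}
At growing sublinear sparsity and fixed SNR, a subgaussian matrix recovers
almost all of every support at rates below $C(P)$, and fails above it. No
matrix with normalized columns reaches the MAC bound. At high rate the
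unavoidable loss is a factor $e$ in SNR, about $4.34$~dB, and Bernoulli
matrices lose no more than this.

We have not proved that $C^*(P)=C(P)$ at a fixed $P$, and we leave this as a
conjecture. The converse for arbitrary matrices uses signals of both signs.
Our decoders use exhaustive search, and we do not treat linear sparsity.

\section*{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:spec}]
We use two standard facts, with constants $K,c>0$ depending on $\xi$. For
fixed $U$, the singular values of $\A_U$ lie within $K(\sqrt{|U|}+t)$ of
$\sqrt m$ with probability at least $1-2e^{-t^2}$
\cite[Thm.~4.6.1]{Vershynin}. Next, project a vector of i.i.d.\ copies of
$\xi$ onto a fixed subspace of dimension $d$. For $t\le1$, the squared length
differs from $d$ by $td$ or more with probability at most $2e^{-ct^2d}$
\cite[Thm.~6.2.1]{Vershynin}.

For a constant $b$, there are $e^{m(bR+o(1))}$ sets of size at most $bk$. The
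first fact and a union bound give part 2 and the upper bound in part 1. This
upper bound lets us pass to nets of small constant mesh below.

For part 3, suppose that $T$ eigenvalues lie outside the interval on the same
side. Then some $|U|\times T$ matrix $\mathbf V$ with orthonormal columns has
$\big|\|\A_U\mathbf V\|_F^2-mT\big|\ge\delta mT$. The same holds with
$\delta/2$ at a point of a net of such matrices, of size $e^{O(k)}$. By the
second fact, each net point has probability at most $2e^{-c\delta^2mT/4}$.
Choose $T$ with $c\delta^2T/4>3R$, take a union bound, and set $T_0=2T$.

For the lower bound in part 1, we split the unit vectors as in \cite{RV}. Take
$\beta_0$ from part 2 with $\delta=1/2$. For a $2k$-sparse unit vector $\bv$,
let $\bv'$ be $\bv$ with its $\lfloor\beta_0k\rfloor$ largest entries in
magnitude set to zero. If $\|\bv'\|\le\rho$ for a small constant $\rho$, then
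part 2 and the upper bound give $\|\A\bv\|\ge\sqrt m/2$.

Otherwise we use $\|\bv'\|_\infty\le(\beta_0k)^{-1/2}$. Condition on the
columns outside the support of $\bv'$ and apply \eqref{eq:lind}. For fixed
$L$, this gives
\[
\E e^{-L(\A\bv)_i^2/2}\le(1+L\rho^2)^{-1/2}+o(1).
\]
For large $L$, Markov's inequality then gives
$\Pr(\|\A\bv\|^2\le m/L)\le e^{-3Rm}$. A union bound over the supports, and
over a net of size $e^{O(k)}$ of such vectors on each support, completes the
proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sym}]
As $k$ is even, we may assume $S\ge0$. Suppose first that $S\ge4\sqrt{kn}$, so
that $2k/S\le1/2$. We show by induction that $e_j\ge Se_{j-1}/(2j)>0$ for
$1\le j\le k$. The earlier cases give
$0<e_{j-i}\le(2k/S)^{i-1}e_{j-1}$. Every power sum of the $t_j$ has magnitude
at most $n$, so Newton's identity gives
\[
je_j\ge e_{j-1}\Big(S-n\sum_{i\ge2}(2k/S)^{i-1}\Big)
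\ge e_{j-1}\Big(S-\frac{4kn}S\Big).
\]
The right side is at least $Se_{j-1}/2$. Hence $e_k\ge(S/2)^k/k!$.

Now suppose $S<4\sqrt{kn}$. For complex $w$ with $|w|=\sqrt{k/n}$,
\[
\Big|\prod_j(1+t_jw)\Big|\le e^{S|w|+n|w|^2/2}\le e^{5k}.
\]
Cauchy's estimate gives $|e_k|\le e^{5k}(n/k)^{k/2}$. Also
$(S/2)^k/k!\le(2e)^k(n/k)^{k/2}$, and the lemma follows.
\end{IEEEproof}

\end{document}
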